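# A short proof of recursive feasibility for distributionally robust MPC, with a corrected last stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the recursive feasibility theorem of Coppens and Patrinos for distributionally robust model predictive control with compactly supported disturbances and nested ambiguity sets. Its central estimate follows from one observation: prefixing an admissible disturbance law with a point mass gives another admissible law. No minimax theorem, duality or compactness of sets of measures is needed. The statement itself requires a correction at the last stage, since as printed it fails for every horizon $N\ge 2$. We prove it under the original assumptions when the risk constraint is also imposed at stage $N$. We also prove it for the original problem when, in addition, the terminal set lies in the state constraint set.

## I. Introduction

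Model predictive control (MPC) solves a new optimal control problem after every measurement, so one needs to know that the next problem will be feasible. This is more delicate when the controller learns, because the constraints then change with the data.

Coppens and Patrinos [1] address this question for nonlinear dynamics and parametrized disturbance feedback. Their constraints bound the average value-at-risk over an *ambiguity set* of distributions, which is updated online. Their main theorem [1, Thm. IV.2] asserts recursive feasibility under five assumptions, recalled in §III as (A1)–(A5).

The work in their proof lies in comparing the risk before and after the first disturbance is observed. They exchange a maximum over measures with an infimum, using a minimax theorem and Prohorov's theorem. They then split an integral, prove that the inner integral is continuous, and pass from measures to points. Finally they fix the first disturbance and reverse these steps. We replace this chain by the inclusion

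$$
\delta_w\times(\mathcal P^{t-1}\times\mathcal A^+)\ \subseteq\ \mathcal P^{t}\times\mathcal A ,
$$

where $\delta_w$ is the point mass at the observed disturbance, $\mathcal P^t$ contains all laws of $t$ disturbances, and $\mathcal A^+\subseteq\mathcal A$ are the new and old ambiguity sets.

This note makes three contributions. *(i)* We derive the risk comparison directly from this inclusion (Lemma 1). *(ii)* We deduce recursive feasibility under (A1)–(A5), provided that either the risk constraints include stage $N$ or the terminal set satisfies the state constraint (Theorem 3). *(iii)* We show that some such proviso is necessary. In [1] the risk constraints stop at stage $N-1$, while (A3) concerns stage $N+1$. As a result the printed statement is false for every $N\ge2$, even for controllable linear systems (Proposition 7).

The rest of the argument is classical. Shifting a feasible policy and appending a terminal controller is the standard method [2], used for disturbance feedback in [3] and followed in [1]. Placing the terminal set inside the constraint set is also standard [2], and treating earlier disturbances as worst case goes back at least to [4]. Point masses already appear in [1, eq. (4)], to identify a worst-case expectation with a pointwise bound. Related feasibility results are given in [5] for finitely many disturbance values, by dynamic programming over unrestricted policies; in [6], [7] for linear systems with Wasserstein ambiguity, by tightening or adding constraints; and in [8] for indirect feedback, by shifting a nominal trajectory. These concern control problems different from the one studied here.

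After fixing notation, we state the control problem and prove the risk comparison in §II. The theorem is proved in §III, and §IV contains the counterexample. None of the proofs relies on a result of [1].

### A. Notation and preliminaries

We write $\mathbb N_{a:b}=\{a,\dots,b\}$, which is empty if $b<a$, and $[s]_+=\max(s,0)$. The $i$th entry of a vector $x$ is $[x]_i$.

*Sequences.* The disturbances $w_0,w_1,\dots$ are i.i.d. with compact support $\mathcal W\subset\mathbb R^{n_w}$. For a function $z$ on $\mathcal W^{t+1}$, fixing the first argument at $w$ gives a function $z(w,\cdot)$ on $\mathcal W^t$.

*Risk measures and ambiguity.* Let $\mathcal P^t$ be the set of Borel probability measures on $\mathcal W^t$. An ambiguity set is a nonempty set $\mathcal A\subseteq\mathcal P^1$. In [1] it is also closed and convex, which we will not need.

Fix $\alpha\in(0,1)$. For $m\in\mathcal P^t$ and a bounded Borel function $z$ on $\mathcal W^t$, the average value-at-risk [9] is

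$$
\mathrm{AV@R}^m_\alpha[z]=\inf_{\tau\in\mathbb R}\big\{\tau+\alpha^{-1}\mathbb E_m[z-\tau]_+\big\}. \tag{1}
$$

The proof of the theorem uses only two of its properties:

- **(R1)** It depends only on the distribution of $z$ under $m$.
- **(R2)** It is nonpositive if $z\le0$ everywhere, as the choice $\tau=0$ shows.

## II. Multi-stage problems

Fix a horizon $N\ge1$ and a class $\Pi$ of causal policies $\pi=(\pi_0,\dots,\pi_{N-1})$. Here $\pi_0$ is an input vector, and $\pi_t$ assigns an input to each $(w_0,\dots,w_{t-1})$. Given a state $x_0$ and an ambiguity set $\mathcal A$, the controller minimizes a worst-case expected cost over $\pi\in\Pi$, subject to

$$
x_{t+1}=f\big(x_t,\pi_t(w_0,\dots,w_{t-1}),w_t\big),\qquad t\in\mathbb N_{0:N-1}, \tag{2a}
$$

$$
r^t_{\mathcal A}[\phi(x_t)]\le0,\qquad t\in\mathbb N_{1:T}, \tag{2b}
$$

$$
x_N\in\mathcal X_N:=\{x:\psi(x)\le0\}\quad\text{a.s.} \tag{2c}
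$$

Each $x_t$ is regarded as a function on $\mathcal W^t$, and the risks $r^t_{\mathcal A}$ are specified below. The last constrained stage is $T\in\{N-1,N\}$. Problem (9) of [1] is the case $T=N-1$.

As in [1], the random losses (the total cost, $\phi(x_t)$ and $\psi(x_N)$) are continuous functions of the disturbances for every policy in $\Pi$. The cost is then bounded, so the optimal value is finite exactly when (2) is feasible. Moreover, (2c) holds if and only if $x_N\in\mathcal X_N$ on all of $\mathcal W^N$. Indeed, $\{\psi(x_N)>0\}$ is relatively open in the support $\mathcal W^N$, so it has probability zero only if it is empty.

### A. Product ambiguity

At stage $t\ge1$, the law of the latest disturbance is restricted to $\mathcal A$ and the law of the earlier ones is arbitrary. This gives the set of product measures (cf. [1], [10])

$$
\mathcal P^{t-1}\times\mathcal A=\{\nu\times\mu:\ \nu\in\mathcal P^{t-1},\ \mu\in\mathcal A\}.
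$$

For $t=1$ the factor $\nu$ is absent.

### B. Risk constraints

The associated risk is

$$
r^t_{\mathcal A}[z]=\sup_{m\in\mathcal P^{t-1}\times\mathcal A}\mathrm{AV@R}^m_\alpha[z]. \tag{3}
$$

From stage two onwards, it cannot increase when the first disturbance is observed and the ambiguity set shrinks.

**Lemma 1.** *Let $\mathcal A^+\subseteq\mathcal A$ be ambiguity sets, $t\ge1$ and $w\in\mathcal W$. Every bounded Borel function $z$ on $\mathcal W^{t+1}$ satisfies*

$$
r^t_{\mathcal A^+}[z(w,\cdot)]\le r^{t+1}_{\mathcal A}[z].
$$

*Proof.* Let $m=\nu\times\mu\in\mathcal P^{t-1}\times\mathcal A^+$. Then $\delta_w\times m=(\delta_w\times\nu)\times\mu$ lies in $\mathcal P^t\times\mathcal A$. The distribution of $z$ under $\delta_w\times m$ is that of $z(w,\cdot)$ under $m$. By (R1),

$$
\mathrm{AV@R}^m_\alpha[z(w,\cdot)]=\mathrm{AV@R}^{\delta_w\times m}_\alpha[z]\le r^{t+1}_{\mathcal A}[z].
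$$

Take the supremum over $m$. ∎

## III. Recursive feasibility

The following are the assumptions of [1], with the same labels. They involve an update rule $g$ and a terminal controller $\pi_f$.

- **(A1)** The risks in (2b) are given by (3).
- **(A2)** After $w$ is observed, the ambiguity set becomes $g(\mathcal A,w)$, and $g(\mathcal A,w)\subseteq\mathcal A$ almost surely.
- **(A3)** $\phi(f(x,\pi_f(x),w))\le0$ for all $x\in\mathcal X_N$ and $w\in\mathcal W$.
- **(A4)** $f(x,\pi_f(x),w)\in\mathcal X_N$ for all $x\in\mathcal X_N$ and $w\in\mathcal W$.
- **(A5)** If $\pi\in\Pi$ is extended by $\pi_N=\pi_f(x_N)$, then for each $w_0\in\mathcal W$ the shifted policy $\pi^+_t=\pi_{t+1}(w_0,\cdot)$, $t\in\mathbb N_{0:N-1}$, belongs to $\Pi$.

**Definition 2** ([1, Def. IV.1]). Problem (2) is *recursively feasible* if, whenever $\pi$ is feasible for $(x_0,\mathcal A)$, the problem for $\big(f(x_0,\pi_0,w_0),\,g(\mathcal A,w_0)\big)$ is almost surely feasible.

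**Theorem 3.** *Assume (A1)–(A5) and one of the following:*

*(a) $T=N$;*

*(b) $T=N-1$ and $\mathcal X_N\subseteq\{x:\phi(x)\le0\}$.*

*Then (2) is recursively feasible.*

*Proof.* Let $\pi$ be feasible for $(x_0,\mathcal A)$, and set $x_{N+1}=f(x_N,\pi_f(x_N),w_N)$. Fix $w_0\in\mathcal W$ with $\mathcal A^+:=g(\mathcal A,w_0)\subseteq\mathcal A$. By (A2), almost every $w_0$ qualifies.

The shifted policy $\pi^+$ belongs to $\Pi$ by (A5). Started at $x_0^+=f(x_0,\pi_0,w_0)$, it produces the states

$$
x_t^+=x_{t+1}(w_0,\cdot),\qquad t\in\mathbb N_{0:N},
$$

because both sides have the same initial value and obey the same recursion. We check the remaining constraints.

I. For $1\le t<T$, Lemma 1 and feasibility of $\pi$ give
$$
r^t_{\mathcal A^+}[\phi(x_t^+)]\le r^{t+1}_{\mathcal A}[\phi(x_{t+1})]\le0 .
$$

II. Since $x_N\in\mathcal X_N$ everywhere, we have $\phi(x_{T+1})\le0$ everywhere. This is (A3) in case (a) and the assumed inclusion in case (b). So $\phi(x_T^+)\le0$ everywhere, and (R2) gives (2b) at $t=T$ whenever $T\ge1$.

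III. By (A4), $x_N^+=x_{N+1}(w_0,\cdot)\in\mathcal X_N$ everywhere.

Hence $\pi^+$ is feasible for $(x_0^+,\mathcal A^+)$. ∎

In case (b), assumption (A3) follows from (A4) and the inclusion. That case therefore amounts to keeping the problem of [1] and replacing (A3) by the usual terminal condition. Any design satisfying the original assumptions can be put in this form.

**Corollary 4.** *Assume (A1)–(A5) and $T=N-1$. If $\psi$ is replaced by $\max(\psi,\phi)$, then (2) is recursively feasible. The new terminal set is nonempty whenever $\mathcal X_N$ is.*

*Proof.* The new terminal set is $\mathcal X'=\mathcal X_N\cap\{\phi\le0\}$. By (A3) and (A4), the terminal controller sends every point of $\mathcal X_N$ into $\mathcal X'$, for every disturbance. This proves the claim of nonemptiness and shows that $\mathcal X'$ satisfies (A3) and (A4). Apply Theorem 3(b). ∎

**Remark 5** (The printed statement). Conditions (a) and (b) enter only in step II. For $T=N-1$, assumptions (A1)–(A5) alone thus give every constraint of the next problem except the risk constraint at stage $N-1$. When $N=1$ that constraint is absent, and the statement of [1] holds as printed. For $N\ge2$, the proof in [1] obtains it from (A3) and (A4). However, the constraint concerns $x^+_{N-1}=x_N(w_0,\cdot)$, whereas those assumptions bound $\phi(x_{N+1})$.

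**Remark 6** (Other risks and ambiguity). The proofs of Lemma 1 and Theorem 3 remain valid under either or both of the following changes.

*(i)* The average value-at-risk may be replaced by any functional satisfying (R1) and (R2). For example, $m(z>0)-\varepsilon$ with $\varepsilon\ge0$ gives distributionally robust chance constraints.

*(ii)* The set $\mathcal P^{t-1}\times\mathcal A$ may be replaced by the set of all $m\in\mathcal P^t$ whose last marginal lies in $\mathcal A$, because $\delta_w\times m$ and $m$ have the same last marginal. This larger set is the one described by the conic constraints of [1, Lem. III.2]. Theorem 3 therefore covers both descriptions of product ambiguity in [1]. For the set of product measures itself, the minimax exchange used in [1] can fail (see the Appendix).

## IV. Affine disturbance feedback

We now show that Theorem 3(b) fails without the inclusion. The example belongs to the class treated in [1, §V], with linear dynamics, convex quadratic constraints, and $\Pi$ the set of all affine policies $\pi_t=c_t+\sum_{i<t}F_{t,i}w_i$.

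**Proposition 7.** *For every $N\ge2$ there is a controllable linear system, with affine $\phi$, convex quadratic $\psi$ and affine policies, such that (A1)–(A5) hold but (2) with $T=N-1$ is not recursively feasible.*

*Proof.* Let $x\in\mathbb R^{N+1}$ and $u\in\mathbb R$, and let $w$ be uniform on $\mathcal W=\{w\in\mathbb R:w^2\le2^{-N}\}$. Consider the delay line

$$
f(x,u,w)=\big([x]_2,\dots,[x]_{N+1},\,u+w\big),
$$

which is controllable. Set

$$
\pi_f=0,\qquad \phi(x)=[x]_1-1,\qquad \psi(x)=q(x)-1,\qquad q(x)=\sum_{i=2}^{N+1}2^{i-2}[x]_i^2 .
$$

Take any ambiguity set $\mathcal A$, the risks (3), and $g(\mathcal A,w)=\mathcal A$.

I. *The assumptions hold.* (A1) and (A2) hold by construction. Fixing $w_0$ in an affine policy and appending the input $0$ gives an affine policy, which proves (A5). Now let $q(x)\le1$ and $y=f(x,0,w)$. Then

$$
[y]_1=[x]_2\le1,\qquad q(y)\le\tfrac12q(x)+2^{N-1}w^2\le1,
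$$

which proves (A3) and (A4).

II. *The first problem is feasible.* Take $x_0=(0,\dots,0,2)$ and the zero policy. For $t\in\mathbb N_{1:N-1}$ we have $[x_t]_1=0$, so (2b) holds. Also $x_N=(2,w_0,\dots,w_{N-1})$, so $q(x_N)\le(2^N-1)2^{-N}<1$ and (2c) holds.

III. *The next problem is infeasible.* For every $w_0$, the next state satisfies $[x_0^+]_N=2$. Under any policy and any disturbances, $[x^+_{N-1}]_1=[x_0^+]_N=2$, so $\phi(x^+_{N-1})$ is the constant $1$. Since $\tau+\alpha^{-1}[1-\tau]_+\ge1$ for all $\tau$, its risk is at least $1$. This violates (2b) at stage $N-1\ge1$. ∎

The additional inclusion does hold in the online learning experiment of [1, §V], where $\phi(x)=1-x$ and $\mathcal X_N=[1,3.75]$.

## Appendix: The minimax exchange for product measures

This appendix supports the last sentence of Remark 6 and is not used in the proofs above. The proof of [1, Thm. IV.2] exchanges the supremum in (3) with the infimum in (1). The set $\mathcal P^{t-1}\times\mathcal A$ need not be convex even when $\mathcal A$ is, and the exchange can change the value.

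Take $\mathcal W=\{0,1\}$, $t=2$, $\alpha=\tfrac12$ and $\mathcal A=\{\mu:\mu(\{1\})\le\tfrac14\}$. Let $z(0,0)=1$, $z(1,1)=2$, and $z=0$ otherwise. Write $s=\nu(\{1\})\in[0,1]$ and $p=\mu(\{1\})\in[0,\tfrac14]$, and set

$$
J(\tau,s,p)=\tau+2\,\mathbb E_{\nu\times\mu}[z-\tau]_+ .
$$

If $s\le\tfrac12$, then $J(1,s,p)=1+2sp\le\tfrac54$. If $s\ge\tfrac12$, then

$$
J(0,s,p)=2-2s+p(6s-2)\le\tfrac32-\tfrac s2\le\tfrac54 .
$$

On the other hand, $J(\tau,0,0)\ge2-\tau$ and $J(\tau,1,\tfrac14)\ge1+\tfrac\tau2$. For every $\tau$, one of these two bounds is at least $\tfrac43$. Therefore

$$
\sup_{s,p}\inf_\tau J\le\tfrac54<\tfrac43\le\inf_\tau\sup_{s,p}J .
$$
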